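# On the number of optimal trees, and the limits of geometric cuts, for the Euclidean Steiner tree problem in n-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Ambrosio, Fampa, Lee and Vigerske strengthened a nonconvex MINLP formulation of the Euclidean Steiner tree problem with cuts that exclude non-optimal topologies. We determine how many topologies must remain in the worst case, whatever cuts are used, if no optimal tree is to be lost. For $n\ge2$ and $p\ge8$, the largest number of Steiner minimal trees on $p$ terminals in $\mathbb R^n$ is $2^{\Theta(p\min\{n,\log p\})}$. In particular, there are instances in dimension $O(\log p)$ with $p^{\Omega(p)}$ exactly optimal trees. This answers a question of Cherkashin, Paolini and Teplitskaya, up to the constant in the exponent. One family of $O(p^4)$ cuts attains the limit in the same sense, whereas the cuts of D'Ambrosio et al. can leave $p^{(1-o(1))p}$ topologies even in the plane.

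## 1 Introduction

In the Euclidean Steiner tree problem (ESTP), we are given $p$ distinct *terminals* in $\mathbb R^n$, and we seek a shortest network connecting them. A solution, viewed as a subset of $\mathbb R^n$, is a *Steiner minimal tree (SMT)*. Its branch points other than terminals are *Steiner points*.

We use the following classical facts (see [12,14]). (*i*) Edges of an SMT meet at angles of at least 120 degrees. At a Steiner point there are three edges, and their unit directions sum to zero. (*ii*) Splitting an SMT at its terminals gives its *full components*, each contained in the convex hull of its own terminals. (*iii*) Every SMT realizes some full Steiner topology, possibly with edges of length zero. A *full Steiner topology*, or just *topology*, is a tree whose leaves are the terminals and whose other $p-2$ vertices are unlabeled and have degree 3.

There are $(2p-5)!!=p^{(1-o(1))p}$ topologies, and exact methods for $n\ge3$ depend on discarding most of them. [17] enumerates them implicitly, [9] adds conic bounds and strong branching, and [19] adds geometric exclusion tests. [6] works with the mixed-integer nonlinear programming (MINLP) formulation of [16]. It shows that the constraints describing topologies already define an integral polytope, so further linear inequalities in the topology variables must be based on optimality. It then derives several families of optimality-based cuts.

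We ask how far this approach can go. Cuts that keep all optimal trees must leave a topology for each of them. So let $N(p,n)$ be the largest number of SMTs of a set of $p$ terminals in $\mathbb R^n$. [3] asks how many topologies can be simultaneously optimal, noting that the known examples give at most exponentially many and that the answer may depend on the dimension. The question is repeated in [18, Question 2.12]. Ladders in the plane give $2^{\Omega(p)}$ SMTs [5]. Permuting the vertices of a regular simplex gives factorially many, but this needs $n=p-1$. In low dimension, global symmetry is of little help, because $p$ points in $\mathbb R^n$ admit at most $p^n$ distance-preserving permutations.

Throughout, $\mu:=\min\{n,\log_2p\}$. We prove that, with absolute implied constants,

$$\log N(p,n)=\Theta(p\mu)\qquad\text{for all } n\ge2,\ p\ge8 .$$

Our main contribution is the lower bound (§3). Its difficulty is that the ties must be exact, on instances whose SMTs we cannot compute. We use a dual bound to force many small full components into every SMT, and then we permute terminals among these components. For the upper bound (§4), we show that a single family of cuts leaves only $2^{O(np)}$ topologies.

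## 2 The formulation and its cuts

Let $P:=\{1,\dots,p\}$ index the terminals $a^i$, and let $S:=\{p+1,\dots,2p-2\}$ index the Steiner points $x^k$. We put $x^i:=a^i$ for $i\in P$. Let $E$ consist of the unordered pairs in $P\cup S$ that meet $S$. The formulation of [16] is

$$\text{(MMX)}\qquad \min\sum_{\{i,j\}\in E}\|x^i-x^j\|\,y_{ij},$$

$$\sum_{k\in S}y_{ik}=1\ \ (i\in P),\qquad \sum_{j\ne k}y_{jk}=3\ \ (k\in S),\qquad \sum_{j\in S,\,j<k}y_{jk}=1\ \ (k\in S,\ k>p+1),$$

with $y\in\{0,1\}^E$ and $x^k\in\mathbb R^n$ for $k\in S$. All norms in this paper are exact, not smoothed.

A topology *survives* a family of cuts if it is the topology of some feasible $(x,y)$ satisfying the cuts. The family is *safe* if every SMT is the tree of some such $(x,y)$. Safe cuts may be nonlinear, may depend on the instance in any way, and may break the symmetry among labelings of Steiner points. The following version of the uniqueness theorem of [12] allows edges of length zero.

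**Lem. 1.** *A topology has at most one placement of its Steiner points whose length is that of an SMT. Hence every safe family leaves at least as many topologies as there are SMTs.*

Let $\eta_i$ be the distance from $a^i$ to the closest other terminal. Let $\beta_{ij}$ be the largest edge length on the path from $a^i$ to $a^j$ in a minimum spanning tree. The cuts of [6, §4.2] impose the following conditions at each Steiner point $k$.

- (C1) A terminal $i$ adjacent to $k$ satisfies $\|x^k-a^i\|\le\eta_i$.
- (C2) Two neighbors $i,j$ of $k$, each a terminal or of index greater than $k$, satisfy $\|x^k-x^i\|+\|x^k-x^j\|\le\frac2{\sqrt3}\|x^i-x^j\|$.
- (C3) Two terminals $i,j$ adjacent to $k$ satisfy certain angle and coplanarity equations. All of these hold when $x^k\in\{a^i,a^j\}$.
- (C4) Two terminals $i,j$ adjacent to $k$ satisfy $\|a^i-a^j\|\le\eta_i+\eta_j$. For integer $y$, this implies the stable-set cuts of [6].
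- (C5) If terminals $i,j$ are adjacent to $k$ and to a Steiner neighbor of $k$, respectively, then $\|a^i-a^j\|\le\eta_i+\eta_j+\beta_{ij}$.

**Prop. 2.** *For every even $p\ge8$, there is a planar instance on which at least $((p/2-2)!)^2=p^{(1-o(1))p}$ topologies survive (C1–C5).*

## 3 Instances with many optimal trees

### 3.1 The construction

Fix $\varepsilon:=10^{-4}$, $R:=10^5$ and $J:=10^{12}$. Let $h\ge h_0$ be an integer, where $h_0$ is a sufficiently large absolute integer constant, and let $q:=\lfloor\exp(\varepsilon^2h/4)\rfloor\ge10^8$. Choose $w_1,\dots,w_q\in\{\pm h^{-1/2}\}^h$ with

$$|\langle w_i,w_j\rangle|\le\varepsilon\qquad(i\ne j).$$

Such vectors exist because, by Hoeffding's inequality, a random choice fails with probability at most $q(q-1)\exp(-\varepsilon^2h/2)<1$.

In $\mathbb R^h\times\mathbb R^h$, let $e_i:=(w_i,0)$ and $f_i:=(0,w_i)$. The instance consists of $m\ge1$ *blocks*, with *centers* $Re_1,2Re_1,\dots,mRe_1$. The block with center $o$ contains the terminal $o$ and, for each $i\le q$,

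- the *chain terminals* $o+(j/J)e_i$, for $j=1,\dots,J$;
- the *$u$-terminal* $o+18e_i$;
- the *$v$-terminal* $o+13f_i$.

The chain terminals and the $u$-terminal with the same $o$ and $i$ form a *spoke*, whose *tip* is $o+e_i$. The $u$- and $v$-terminals are *outer*. There are $Q:=mq$ spokes and $Q$ $v$-terminals.

Producing ties from orthogonal subspaces is the idea of Lenz's construction for repeated distances (see [8]). Dense chains of terminals go back to [11]. [1] combines such chains with dimension reduction and Kirszbraun's theorem, the latter step following Karthik C. S., to prove inapproximability. There it suffices to control the optimal length approximately. We need exact information on the full components.

The triangle $(1,0),(18,0),(0,13)$ has all angles below 120 degrees. By Torricelli's construction, the length of its SMT is the distance from $(0,13)$ to $(19/2,-17\sqrt3/2)$, namely

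$$\sqrt{476+221\sqrt3}<29.306. \tag{1}$$

Use this tree for each triple $o+e_i,\ o+18e_i,\ o+13f_i$. Add the segments $[o,o+e_i]$, and join the centers at cost less than $mR\le0.001Q$. Writing $|\cdot|$ for length, we see that an SMT $T$ satisfies

$$|T|\le30.307\,Q. \tag{2}$$

We now fix an SMT $T$ and root it at the first center. The *root* of a full component is its terminal closest, along $T$, to the root of $T$. The component *owns* its other terminals. Every terminal but the first center has exactly one owner.

### 3.2 Pricing the outer terminals

The triples compete with large components that collect many nearly orthogonal outer terminals. The cost of such components is governed by

$$\rho:=\frac{\sqrt3}{2\sqrt2-1}=0.94729\ldots,$$

which is $\sqrt2$ times the constant of [4] for regular simplices.

**Lem. 3.** *Let $g_1,\dots,g_k$ be orthonormal, with $k\ge1$, let $r_1,\dots,r_k>0$, and let $z$ be any point. For every tree whose vertices include $z$ and all $r_lg_l$, there are $\xi_l\in\{2^{-j/2}:j=0,1,\dots\}$ with $\sum_l\xi_l^2=1$ such that the length of the tree is at least*

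$$\sum_l r_l\left(\rho+(1-\rho)\xi_l^3\right)-\sum_l\xi_l\langle z,g_l\rangle. \tag{3}$$

The proof assigns balanced unit forces to the edges. Such forces appear in [12], and Bardamov used them to bound the Steiner ratio by the constant of [4] (see [10, §7]). We prove the rooted form (3) directly, because we need both of its correction terms.

Give each $u$-terminal the *price* 17 and each $v$-terminal the price $13\rho$. Let $\pi(Y)$ be the total price of the outer terminals owned by a full component $Y$. Call $Y$ *mixed* if its root is a chain terminal, it owns the $u$-terminal of the same spoke, and it owns at least one $v$-terminal.

**Lem. 4.** *If $Y$ is mixed, then $(1+\varepsilon)|Y|\ge\pi(Y)-1$. Otherwise $(1+\varepsilon)|Y|\ge\pi(Y)$.*

The construction rests on the narrow gap between (1) and

$$17+13\rho>29.314. \tag{4}$$

A triple costs less than its price, and up to the factor $1+\varepsilon$, only mixed components can do so.

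### 3.3 The chains are mostly straight

A single full component could conceivably run along many chains, picking up their terminals as leaves. The next lemma limits this.

**Lem. 5.** *The full components of $T$ that are single edges between chain terminals of one spoke have total length at least $0.999\,Q$.*

**Cor. 6.** *$T$ has at least $0.003\,Q$ mixed components.*

### 3.4 Permuting terminals

An orthogonal map of the second factor $\mathbb R^h$ fixes every terminal other than the $v$-terminals. We may apply a different map to each full component. Inner products of the $w_i$ take at most $h+1$ values, so many mixed components have congruent lists of $v$-terminals, and they can trade these lists.

**Prop. 7.** *The instance has a family of at least $q^{Q/2000}$ SMTs, all containing the edges of Lem. 5. Moreover, there is a set $U$ of terminals, each a leaf in all of these trees, such that any two of the trees differ in the direction of the edge at some terminal of $U$.*

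**Thm. 8.** *There is an absolute $c>0$ such that $N(p,n)\ge2^{cp\mu}$ for all $n\ge2$ and $p\ge8$.*

One might hope to avoid this bound with cuts that keep only one optimal tree. For large $\mu$, this fails if the retained topologies must also serve under arbitrarily small changes of the data.

**Thm. 9.** *If $\mu\ge2h_0$, then some instance with $p$ terminals in $\mathbb R^n$ has the following property for every $\eta>0$. Any set of topologies that contains an optimal topology for each instance obtained by moving the terminals by at most $\eta$ has at least $2^{cp\mu}$ members.*

## 4 Cuts that attain the bound

For distinct $\{i,j\},\{k,l\}\in E$, with their ends taken in any order, consider the *exchange cut*

$$y_{ij}y_{kl}\,\|x^i-x^j\|\le\|x^i-x^k\|+\|x^j-x^l\|. \tag{5}$$

There are $O(p^4)$ of these. Unlike (C1–C5), they relate edges that may be far apart in the topology. They are a form of the gap property of [2], and they imply a packing property like the one used for the traveling-salesman problem in [7].

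**Lem. 10.** *Every optimal solution of MMX satisfies (5). Moreover, if a feasible solution satisfies (5), then for every ball of radius $3r>0$ there are at most $B:=245^n$ pairs $(z,e)$ such that $e$ is a tree edge longer than $r$ and $z$ is an end of $e$ in the ball.*

We combine this with a hierarchy of nets (see [13]) to encode each surviving topology in $O(np)$ bits.

**Thm. 11.** *On every instance with $p\ge3$ terminals in $\mathbb R^n$, at most $2^{O(np)}$ topologies survive (5).*

There are at most $(2p)^p$ topologies in all. So Lem. 1, Thm. 8, Lem. 10 and Thm. 11 immediately give the following.

**Cor. 12.** *For $n\ge2$ and $p\ge8$, with absolute implied constants:*

1. *$N(p,n)=2^{\Theta(p\mu)}$;*
2. *on some instance, every safe family of cuts leaves $2^{\Omega(p\mu)}$ topologies;*
3. *on every instance, the safe family (5) leaves $2^{O(p\mu)}$ topologies.*

## 5 Conclusions

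In fixed dimension, adding (5) to the cuts of [6] reduces the worst-case number of surviving topologies from $p^{(1-o(1))p}$ to $2^{O(p)}$. Beyond this, safe cuts can improve only the constant in the exponent. Once $n\ge\log_2p$, they must leave $p^{\Omega(p)}$ topologies on some instances.

These results count integer-feasible topologies. They do not bound the size of a branch-and-bound tree or the quality of a continuous relaxation, and we have not tested (5) computationally. Our constant $c$ is extremely small, and we did not try to optimize it. We leave open whether $p^{(1-o(1))p}$ SMTs can occur in polylogarithmic dimension.

## Appendix: Proofs

We use one observation twice. A tree that spans the terminals, has positive edge lengths, and has the length of an SMT does not intersect itself. Indeed, a self-intersection would close a cycle, from which we could delete a short arc.

**Proof of Lem. 1.** Let $x,x'$ be two such placements. By convexity, $\bar x:=(x+x')/2$ is another, and the triangle inequality is tight on every edge. So the vectors of an edge in $x$ and in $x'$ are nonnegative multiples of its vector in $\bar x$.

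The displacement $d:=x'-x$ vanishes at the terminals. It is constant across edges of length zero in $\bar x$, and across any other edge it changes by a multiple of that edge. Contract the edges of length zero in $\bar x$. This gives an SMT whose non-terminal vertices have degree at least 3, and so are Steiner points. If $d\ne0$, the vertices where $d\neq0$ induce a nonempty forest, so one of them has two neighbors where $d=0$. Its displacement is parallel to two edges meeting at 120 degrees, a contradiction. □

**Proof of Prop. 2.** Let $t:=p/2\ge4$, and take the terminals $(0,j)$ and $(t^2,j)$ for $1\le j\le t$. All $\eta_i$ equal 1. Terminals on opposite sides have $\beta_{ij}=t^2$ and distance in $[t^2,t^2+1]$.

Order the terminals as $b_1,\dots,b_p$, starting with $(0,1),(0,2)$ and ending with $(t^2,2),(t^2,1)$, so that $b_2,\dots,b_{p-1}$ alternate between the sides. There are $((t-2)!)^2$ such orders. Join the Steiner points in a path in index order. Attach $b_{k+1}$ to Steiner point $p+k$, and put $x^{p+k}:=b_{k+1}$. Attach $b_1$ and $b_p$ to the first and last Steiner points. Different orders give different topologies.

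(C1), (C3) and (C4) are immediate. (C5) concerns only terminals on opposite sides, so it holds. (C2) holds whenever one of the two neighbors coincides with $x^k$. The only other case has $k=p+1$, with neighbors at $b_1$ and $b_3$. There it follows from $t^2+2\le2t^2/\sqrt3$. □

**Proof of Lem. 3.** Delete superfluous branches, shortcut superfluous vertices of degree 2, and insert edges of length zero. Without increasing the length, we may thus assume that $z$ is a leaf, attached to the top vertex $t$ of a rooted binary tree whose leaves are the $r_lg_l$. If leaf $l$ has depth $j$ below $t$, let $\xi_l:=2^{-j/2}$. Then $\sum_l\xi_l^2=1$.

Put $s_l:=g_l$ at the leaves. For a vertex $v$ with children $v',v''$, put

$$s_v:=(s_{v'}+s_{v''})/\sqrt2,\qquad d_v:=(s_{v'}-s_{v''})/\sqrt2.$$

The vectors $d_v$, together with $s_t=\sum_l\xi_lg_l$, are orthonormal. Define

$$F_t:=s_t,\qquad F_{v'}:=\tfrac12F_v+\tfrac{\sqrt3}2d_v,\qquad F_{v''}:=\tfrac12F_v-\tfrac{\sqrt3}2d_v.$$

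The vector $F_v$ is a combination of $s_t$ and the vectors $d_w$ for proper ancestors $w$ of $v$. So $F_v\perp d_v$, and every $F_v$ is a unit vector.

Bound the length of the edge from the parent of $v$ to $v$ from below by its inner product with $F_v$. Because $F_v=F_{v'}+F_{v''}$, the sum telescopes to

$$\sum_lr_l\langle F_l,g_l\rangle-\langle s_t,z\rangle.$$

Let $\alpha_v:=\langle F_v,s_v\rangle$. Then $\alpha_t=1$, and both children of $v$ have the value $(\alpha_v+\sqrt3)/(2\sqrt2)$. The fixed point of this recursion is $\rho$, so $\alpha_l=\rho+(1-\rho)\xi_l^3$. □

**Proof of Lem. 4.** Take $2Q$ orthonormal vectors $g_{o,i},g'_{o,i}$, and define a map on the terminals by

$$\Phi(o+\lambda e_i):=\lambda g_{o,i},\qquad\Phi(o+13f_i):=13g'_{o,i}.$$

In particular, all centers map to 0. For unit vectors with $\langle e,e'\rangle\le\varepsilon$ and for $\lambda,\lambda'\ge0$, we have $\|\lambda e-\lambda'e'\|^2\ge(1-\varepsilon)(\lambda^2+\lambda'^2)$. Terminals in different blocks are at distance at least $R-36$, while their images are at distance at most 36. So $\Phi$ is $(1+\varepsilon)$-Lipschitz.

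By [15], a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Applying such an extension to the vertices of $Y$ gives a tree of length at most $(1+\varepsilon)|Y|$.

We may assume that $Y$ owns an outer terminal. Apply Lem. 3 to the images of the outer terminals owned by $Y$, with $z$ the image of its root. As $18\rho>17$, the first sum in (3) is at least $\pi(Y)$. The second sum vanishes unless the root is a chain terminal and $Y$ owns the $u$-terminal of the same spoke. In that case it is at most $\xi_i\le1$, where $i$ indexes this $u$-terminal.

It remains to treat this last case when $Y$ owns no $v$-terminal. Let $\kappa:=18\rho-17>1/20$. For $0\le\xi\le1$,

$$18\left(\rho+(1-\rho)\xi^3\right)-17=\kappa+(1-\kappa)\xi^3\ge\psi(\xi):=\frac{1+19\xi^3}{20}.$$

So it suffices to show that $\sum_l\psi(\xi_l)\ge\xi_i$. The arithmetic–geometric mean inequality gives $\psi(\xi)\ge\frac3{20}(19/2)^{2/3}\xi^2\ge\frac23\xi^2$. Hence

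$$\sum_l\psi(\xi_l)\ge\psi(\xi_i)+\tfrac23(1-\xi_i^2)\ge\tfrac23.$$

This settles $\xi_i\le1/2$. The middle expression exceeds $0.719$ when $\xi_i=2^{-1/2}$, and it equals 1 when $\xi_i=1$. □

**Proof of Lem. 5.** Let $\delta:=1/J$ and $r_0:=10^{-4}$. The *core* of a spoke is the segment $o+[2r_0,1]e_i$. Different cores are more than $2r_0$ apart. Every terminal within $r_0$ of a core is a chain terminal of the same spoke.

Let $D$ be the distance to the union of the cores. It is 1-Lipschitz, so the coarea inequality gives

$$\int_0^{r_0}\#\{z\in T:D(z)=r\}\,dr\le|T|<31Q.$$

Choose $r\in(0,r_0)$, not a value of $D$ at a vertex, such that at most $31Q/r_0$ points of $T$ have $D=r$. Call these points *gates*. Split $T$ at all gates and terminals into *pieces*.

Consider a piece containing a terminal on a core. It stays within distance $r$ of that core, so its terminals are chain terminals on one line $\Lambda$. Let $g$ be its number of gates. If $g=0$, the piece is a full component with collinear terminals, and hence a single edge. We claim that if $g\ge1$, it has at most $84g$ leaves.

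Let $\theta_a\in[0,\pi/2]$ be the angle between $\Lambda$ and the edge of the piece at a terminal $a$. For each end of each edge of the piece, take the one-sided derivative of the convex function $\operatorname{dist}(\cdot,\Lambda)$ in the unit direction into that edge. By convexity, the two derivatives on one edge have sum at most 0. By sublinearity of directional derivatives, the three at a Steiner point have sum at least 0. The derivative is at least $-1$ at a gate and equals $\sin\theta_a$ at a terminal $a$. Therefore

$$\sum_a\sin\theta_a\le g.$$

Call a terminal leaf *flat* if it is not the tip and $\sin\theta_a\le1/10$. The number $k$ of other leaves, including gates, satisfies $1\le k\le g+10g+1\le12g$.

The edge $[a,z]$ at a flat leaf $a$ has length at most $\delta$. To see this, note that there is a terminal $a'\in\Lambda$ at distance $\delta$ from $a$ with $\angle a'az=\theta_a<6^\circ$. If the edge were longer than $\delta$, both its ends would be at distance less than $\|a-z\|$ from $a'$. We could then delete the edge and reconnect $T$ more cheaply through $a'$.

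Two facts follow.

(a) *No Steiner point is adjacent to two flat leaves.* The lines of the two edges would make an angle below $12^\circ$, instead of $60^\circ$.

(b) *There is no path of four Steiner points each adjacent to a flat leaf.* These Steiner points would be within $\delta/10$ of $\Lambda$. Each edge of the path would make an angle above $54^\circ$ with $\Lambda$, and so have length at most $(\delta/5)/\sin54^\circ<\delta/4$. The four leaves would then have diameter less than $3\delta$. This is impossible for four distinct terminals of one chain.

If $k=1$, then (a) shows that the piece is a single edge. If $k\ge2$, the subtree spanned by the non-flat leaves is a subdivision of a tree with $2k-3$ edges. By (a), each branch hanging from it is a single edge to a flat leaf. By (b), each of the $2k-3$ edges carries at most three such branches. So there are at most $7k\le84g$ leaves, as claimed.

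Each gate belongs to two pieces. Hence at most $2\cdot84\cdot31Q/r_0<10^8Q$ terminals on cores belong to a piece with a gate. There are at least $(1-2r_0)JQ$ terminals on cores. Each of the remaining ones is owned by a single edge of the required kind. This edge has length at least $\delta$ and owns nothing else. The total length is thus at least $(1-2r_0-10^8/J)Q\ge0.999Q$. □

**Proof of Cor. 6.** By (2) and Lem. 5, the components that own outer terminals have total length at most $29.308Q$. Their total price is $(17+13\rho)Q$. Summing Lem. 4 over them and using (4), the number of mixed components is at least

$$(29.314-1.0001\cdot29.308)\,Q>0.003\,Q.\qquad\square$$

**Proof of Prop. 7.** *Selecting components.* Call a full component *wide* if it has terminals in two blocks. There are at most $31Q/(R-36)<0.0005Q$ wide components. Discard each mixed component that is wide or that owns the root of a wide component. This discards at most $0.001Q$ of them. Also discard those that own more than 1000 $v$-terminals, of which there are at most $0.001Q$. By Cor. 6, there remain $M\ge Q/1000$ components, which we call *good*.

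Every outer terminal $a$ of a good component is a leaf of $T$. Otherwise $a$ is the root of another component, which is not wide. Then two edges at $a$ lie in the convex hull of the block of $a$. Take the center of this block as the origin. For terminals $b,b'\ne a$ of the block, we have $\|a\|^2\ge169$, $\langle a,b\rangle\le18$, $\langle a,b'\rangle\le18$ and $\langle b,b'\rangle\ge-1$. So $\langle b-a,b'-a\rangle>0$. The two edges therefore meet at an acute angle, a contradiction.

*Permuting them.* List the $v$-terminals of each good component in some order. Put two good components in the same *class* if they lie in the same block and the vectors $w_i$ of their lists have the same Gram matrix. These matrices have order at most 1000, and each entry has at most $h+1$ possible values. So the number of classes is at most $K:=m(h+1)^{10^6}$.

Let $\sigma$ be a class-preserving permutation of the good components. For each good $Y$, some orthogonal map of the second factor takes the list of $Y$ to the list of $\sigma(Y)$. Extend it by the identity on the first factor, and let $Y^\sigma$ be the image of $Y$. All other terminals of $Y$ stay fixed.

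Replace every good $Y$ by $Y^\sigma$, and call the result $T_\sigma$. As an abstract tree, it is $T$ with some leaves permuted, and its edge lengths are unchanged. So $T_\sigma$ is an SMT. It contains the edges of Lem. 5.

*Distinguishing the trees.* For good $Y$, let $u_Y$ be the $u$-terminal on the spoke of its root, and let $U$ be the set of these terminals. The component $Y^\sigma$ has at least three terminals, so the neighbor of $u_Y$ in it is a Steiner point. Each Steiner point is a convex combination of its three neighbors with positive weights. Following the random walk with these weights until it hits a terminal, we see that each Steiner point of $Y^\sigma$ is a convex combination of all terminals of $Y^\sigma$ with positive weights.

Consequently, the direction of the edge at $u_Y$ projects on the second factor to a positive combination of the $w_i$ in the list of $\sigma(Y)$. Any set of at most 2000 of the $w_i$ is linearly independent, because its Gram matrix is strictly diagonally dominant. The lists in one block are nonempty and disjoint. So this direction determines $\sigma(Y)$, and the directions on $U$ determine $\sigma$.

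*Counting.* If the classes have sizes $M_j$, the multinomial theorem shows that the number of permutations $\sigma$ is

$$\prod_jM_j!\ \ge\ \frac{M!}{K^M}\ \ge\ \left(\frac{M}{3K}\right)^M\ \ge\ \left(\frac{q}{3000\,(h+1)^{10^6}}\right)^M.$$

As $q$ is exponential in $h$, the last base is at least $\sqrt q$ for $h\ge h_0$. This gives at least $q^{Q/2000}$ trees. □

**Proof of Thm. 8.** Let $h:=\min\{\lfloor n/2\rfloor,\lfloor\log_2p\rfloor\}$.

Suppose first that $h\ge h_0$. With $h_0$ large, we have $q(J+3)\le2^h\le p$. Take $m:=\lfloor p/(q(J+3))\rfloor$, so that $Q\ge p/(2(J+3))$. The instance of §3.1 lies in $\mathbb R^{2h}\subseteq\mathbb R^n$ and has $m+Q(J+2)\le p$ terminals. Put the missing terminals in the interior of one edge from Lem. 5. All trees of Prop. 7 contain them, and adding terminals cannot lower the optimal length. So these trees remain SMTs. Since $\log_2q\ge\varepsilon^2h/8$ and $h\ge\mu/3$, their number is $2^{\Omega(p\mu)}$.

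Now suppose that $h<h_0$. Then $\mu<2h_0$, so a planar instance with $2^{p/8}$ SMTs suffices. By [5], for even $k$, an SMT of the ladder $\{1,\dots,k\}\times\{0,1\}$ has length $k(1+\sqrt3/2)-1$. Split its vertices into $k/2$ unit squares. In each square choose one of its two SMTs, of length $1+\sqrt3$. Join consecutive squares by one of the two unit edges between them. This gives $2^{k-1}$ trees of optimal length.

Take $k:=2\lfloor p/4\rfloor$. Fix the choice in the first square, and put the at most three missing terminals on that tree. There remain $2^{k-2}\ge2^{p/8}$ SMTs. □

**Proof of Thm. 9.** Here $h\ge h_0$, and we use the first instance in the proof of Thm. 8. Let $L$ be its optimal length. We may assume that $\eta$ is smaller than the lengths of the edges at $U$, which do not depend on $\sigma$. For each $\sigma$, move every terminal of $U$ a distance $\eta$ along its edge in $T_\sigma$. The new instance has optimal length at most $L-M\eta$.

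Take any optimal topology for the new instance, with an optimal placement $x$ of its Steiner points. Move the terminals back while keeping $x$ fixed. Each move adds at most $\eta$, and the final length is at least $L$. So the final length is $L$, and each move adds exactly $\eta$. The latter forces the edge at each terminal of $U$ to have the same direction as in $T_\sigma$.

By Lem. 1, applied to the original instance, the topology determines $x$. It therefore determines these directions, and hence $\sigma$. So the perturbed instances have pairwise disjoint sets of optimal topologies. □

**Proof of Lem. 10.** Suppose that an optimal solution has $y_{ij}=y_{kl}=1$, and delete the edge $\{i,j\}$. The edge $\{k,l\}$ lies in one of the two remaining parts. If it lies with $j$, the segment $[x^i,x^k]$ reconnects the network. Otherwise $[x^j,x^l]$ does. Neither replacement can shorten an SMT, so (5) holds.

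We use the volume bound that a ball of radius $td$ contains at most $(2t+1)^n$ points with pairwise distances greater than $d$. It gives a cover of our ball by $49^n$ balls of radius $r/8$.

Consider two distinct pairs $(z,e)$ and $(w,e')$ with $z,w$ in the same small ball. Then $e\ne e'$, because $\|z-w\|\le r/4$. Let $b,b'$ be the vectors of these edges, directed away from $z,w$, with $\|b\|\ge\|b'\|>r$. Let $\hat b,\hat b'$ be their unit directions. By (5),

$$\|b\|\le2\|z-w\|+\|b-b'\|\le\frac r2+\|b\|-\|b'\|+\|b'\|\,\|\hat b-\hat b'\|.$$

So $\|\hat b-\hat b'\|>1/2$. Each small ball therefore accounts for at most $5^n$ pairs. □

**Proof of Thm. 11.** We build, from the terminals alone, a graph $H$ of maximum degree $2^{O(n)}$. We then describe each surviving topology by walks in $H$ of total length at most $8p$.

*The net tree.* Scale so that distances between terminals exceed 1. Let $A_0$ be the set of terminals. For $s\ge1$, let $A_s$ be a maximal subset of $A_{s-1}$ with pairwise distances greater than $2^s$. The *nodes* of level $s$ are the pairs $(a,s)$ with $a\in A_s$. Give $(a,s-1)$ a parent $(b,s)$ with $\|a-b\|\le2^s$, taking $b=a$ when possible. This defines a tree with $p$ leaves, which ends above in an infinite path. Each node has at most $5^n$ children.

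*Link* distinct nodes $(a,s),(b,s)$ if $\|a-b\|\le7\cdot2^s$. Each node has at most $15^n$ links. The two points of a link of level $s$ cannot both lie in $A_{s+3}$, and a terminal lies in $A_s\setminus A_{s+3}$ for at most three values of $s$. So there are at most $3\cdot15^np$ links.

*The graph $H$.* The *weight* of a node is its number of links, plus, if it has children, their number minus one. The total weight is at most $7\cdot15^np$. Let $W:=7\cdot15^nB$. Process the nodes by increasing level. Whenever a node and the descendants still attached to it have total weight at least $W$, sever the edge to its parent. This severs at most $p/B$ edges. Each resulting *part* has weight at most $5^nW+15^n+5^n$.

The vertices of $H$ are the parts and the terminals. Two parts are adjacent if a link or a severed edge joins them. A terminal $a$ is adjacent to the part containing $(a,0)$. In a part, the number of level-0 nodes plus the number of severed edges leading down is one more than the weight contributed by children. So the degree of a part is at most its weight plus 2. Hence $H$ has maximum degree $\Delta=2^{O(n)}$.

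*Routing a solution.* Take a feasible solution satisfying (5). For each vertex $z$ of its tree, choose a nearest terminal $a$. Let $s(z)$ be the least $s\ge0$ with $\|z-a\|\le2^s$. For $s\ge s(z)$, let $\nu_s(z)$ be the ancestor of $(a,0)$ at level $s$. The point of this node is within $3\cdot2^s$ of $z$.

For a tree edge $e=[z,z']$, let $s(e)$ be the least $s\ge\max\{s(z),s(z')\}$ with $|e|\le2^s$. The nodes $\nu_{s(e)}(z)$ and $\nu_{s(e)}(z')$ are equal or linked. Route $e$ up from $\nu_{s(z)}(z)$ to $\nu_{s(e)}(z)$, across to $\nu_{s(e)}(z')$, and down to $\nu_{s(z')}(z')$.

Call a step between levels $s$ and $s+1$ *low* if $s\le s(e)-2$. Each route has at most three other steps. If the step between $\nu_s(z)$ and $\nu_{s+1}(z)$ is low, then $|e|>2^s$. Otherwise $z'$ would be within $2^{s+1}$ of a terminal, giving $s(e)\le s+1$. The same holds with $z$ and $z'$ exchanged. By Lem. 10 with $r=2^s$, each edge of the net tree is therefore used by at most $B$ low steps.

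Project the routes to $H$, dropping the steps inside a part. At each end that is a terminal, add the step to that terminal. The resulting $2p-3$ walks have total length at most

$$B\cdot\frac pB+3(2p-3)+p<8p.$$

*Counting.* Root the topology at $a^1$, order the children of each vertex, and direct the walks away from the root. Record the ordered unlabeled tree, the lengths of the walks, and the neighbor chosen at each step. There are at most $4^p$, $2^{10p}$ and $\Delta^{8p}$ possibilities, respectively. Starting from $a^1$, these data determine every walk, and so the terminal at every leaf. Hence at most $2^{12p}\Delta^{8p}=2^{O(np)}$ topologies survive. □
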